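# From Xie's certificates to the nine- and ten-point Thomson minimizers without enumeration or Hessian bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie proved that the tricapped trigonal prism and the capped square antiprism are the unique minimizers of Coulomb energy for nine and ten points on the sphere. That proof combines polynomial certificates with a computer enumeration of Gram matrices and a validated Hessian computation. We take the archived certificates as given and show that the other two computations are unnecessary. The Ramsey bound R(3,4) ≤ 9 leads to three nearly coplanar points that determine the whole configuration, and a lemma in one variable turns the inexact energy bound into an exact one. Both arguments can be checked by hand. The simplification is partial: the certificates carry the global part of the proof, and we do not replace them.

## 1. Introduction

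**1.1. Inexact bounds for the Thomson problem.** For a configuration $X=(x_0,\dots,x_{N-1})$ of distinct points of $\mathbb S^2$, put $t_{ij}=x_i\cdot x_j$ and

$$E(X)=\sum_{i<j}\frac1{\|x_i-x_j\|}=\sum_{i<j}\phi(t_{ij}),\qquad \phi(t)=(2-2t)^{-1/2}.$$

Throughout, $N\in\{9,10\}$. Let $P=(p_0,\dots,p_{N-1})$ be the optimized tricapped trigonal prism if $N=9$, and the optimized capped square antiprism if $N=10$ (Section 2). Write $E^*=E(P)$. The inner products of distinct points of $P$ are the *targets*, and they form a set $\mathcal A$.

Two configurations are *congruent* if they differ by an orthogonal map and a relabeling. We call $X$ *competitive* if $E(X)\le E^*$, and *$b$-separated* if $t_{ij}\le b$ for all $i\ne j$.

Xie [13] constructed certificates which force the inner products of a competitive configuration to lie very near $\mathcal A$. Two questions remain. Must the configuration then be near $P$? If so, must it be congruent to $P$? In [13] each is settled by a further computation.

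**1.2. Approach: one triangle and one geodesic.** For the first question we color pairs by the sign of their inner product. Four well-separated points in $\mathbb R^3$ cannot have all their inner products positive, so Ramsey's theorem gives a negative triangle. The target values force this triangle to lie nearly on a great circle. The resulting linear relation locates every other point.

For the second question we apply the certificate also to configurations that are not competitive. It yields the *growth inequality*

$$E(Y)\ \ge\ E^*-\varepsilon+\gamma\sum_{i<j}\operatorname{dist}(y_i\cdot y_j,\mathcal A)^2,\qquad \gamma=10^{-12},\quad \varepsilon=10^{-41}. \tag{G}$$

Follow the geodesic from $P$ to a supposed competitor, and continue slightly past it. By (G) the energy must soon rise, and a crude bound on the third derivative shows that it cannot rise so soon.

**1.3. Results.** The first two theorems use no certificate. Their numerical steps require only a pocket calculator.

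**Theorem 1.1 (Recovery).** *Let $0\le\delta\le10^{-8}$, and suppose that $\operatorname{dist}(t_{ij},\mathcal A)\le\delta$ for all $i\neq j$. Then $X$ is congruent to a configuration $X'$ with $\|x_i'-p_i\|\le4\sqrt\delta$ for all $i$.*

**Theorem 1.2 (Exactness).** *Let $0.43\le b<1$, and suppose that (G) holds for every $b$-separated configuration $Y$. Then every $b$-separated competitive configuration is congruent to $P$.*

Taking as given the machine-checked statements (C1)–(C3) of Section 3, which come from [13, 14], we deduce the main theorem of [13] at full strength.

**Theorem 1.3 (Xie).** *For $N\in\{9,10\}$, every configuration $X$ of $N$ distinct points on $\mathbb S^2$ has $E(X)\ge E^*$, with equality exactly when $X$ is congruent to $P$.*

**1.4. Contributions and limits.** Table 1 compares the two proofs. The Lean variant described in [13] also uses an enumeration. In place of the Hessians it certifies quadratic forms in 36 and 45 variables, which we do not need either.

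*Table 1. The steps of the two proofs.*

| Step | In [13] | Here |
|---|---|---|
| Separation | certificates | the same certificates |
| Near-tight bound | certificates | the same certificates |
| Interpolation gap | interval bounds on cells | partial fractions |
| Recovery | over 21,000 determinant tests and a clique search | $R(3,4)\le9$ and a short case check |
| Exactness | charts, an alignment estimate, interval Hessians of orders 15 and 17 | a lemma in one variable |

This is not an independent or computer-free proof of Theorem 1.3. Statements (C1)–(C3) are the computational content of Propositions 5.1, 5.3 and 6.2 of [13], and they contain the global difficulty of the problem. We have neither shortened these certificates nor rerun their checkers. Every deduction from them is proved below.

**1.5. Related work.** *Energy minimization.* Two-point energy bounds with Hermite interpolation are due to Yudin [16] and Cohn–Kumar [3]. Three-point bounds are due to Bachoc–Vallentin [1] and Cohn–Woo [4]. Computer-assisted solutions of the Thomson problem exist for five [10], seven [11, 12], eight [8] and eleven [15] points. Kryvonos, Liehr and Taylor [8] also list other recent treatments of nine and ten points, including [5]. We have not seen those, so our comparison is with [13] only.

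*Sources of the arguments.* Sections 2–4 follow [13], except for the partial fraction estimate and the use of (G) beyond competitive configurations. Ramsey's theorem is an established tool for spherical codes [2, 7], and Shen [11] organizes seven-point configurations by a graph of long edges. For eight points, [8, Section 5] recovers the minimizer by hand from kernel conditions on an exact certificate. Theorem 1.1 uses only the set of inner products. The choice of a nearest congruent copy in Section 6 is the standard Procrustes alignment, also used in [11]. Lemma 6.1 is an elementary interpolation estimate in the spirit of the Landau–Kolmogorov inequalities.

**1.6. Organization.** Section 2 describes the candidates. Section 3 states the certificates, and Section 4 derives separation and (G) from them. Sections 5 and 6, which contain the new arguments, prove the three theorems.

## 2. The two candidate families

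**2.1. The tricapped trigonal prism.** For $0<r<1$, place six points at heights $\pm\sqrt{1-r^2}$ and longitudes $0,2\pi/3,4\pi/3$. Add three caps on the equator at longitudes $\pi/3,\pi,5\pi/3$.

**2.2. The capped square antiprism.** For $0<a<1$, put $h=\sqrt a$ and $c_\pm=-a\pm(1-a)/\sqrt2$. Take the two poles, four points at height $h$ and longitudes $j\pi/2$, and four points at height $-h$ and longitudes $\pi/4+j\pi/2$.

**2.3. The optimal parameters.** Table 2 lists the inner products $\alpha$ and their multiplicities $n_\alpha$. The energy along either family is $F=\sum n_\alpha\phi(\alpha)$.

The function $F$ is strictly convex. Indeed, $\phi$ is increasing and strictly convex, and each $\alpha$ is a convex function of the parameter, except for $1-3r^2/2$ and $h$. For these, note that $\phi(1-3r^2/2)=1/(\sqrt3\,r)$, and that $\phi(\sqrt a)+\phi(-\sqrt a)$ is a power series in $a$ with positive coefficients. Direct evaluation gives, to four decimals,

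$$\begin{aligned}N=9:&\quad F'(0.7105)=-0.0021,& F'(0.7106)&=0.0023,\\ N=10:&\quad F'(0.1786)=-0.0042,& F'(0.1787)&=0.0023.\end{aligned}$$

So $F$ has a unique minimizer, with $0.7105<r<0.7106$ or $0.1786<a<0.1787$. From now on $r$ and $a$ denote these minimizers, and $P$ is the corresponding configuration. Put $w(t)=\prod_{\alpha\in\mathcal A}(t-\alpha)$.

*Table 2. The targets. Each value has error less than $2\cdot10^{-4}$. The last row bounds $|w'(\alpha)|$, the product of the distances from $\alpha$ to the other targets.*

| $N=9$ | $r/2$ | $1-3r^2/2$ | $2r^2-1$ | $-1/2$ | $-r$ | $r^2/2-1$ |
|---|---|---|---|---|---|---|
| $n_\alpha$ | 12 | 6 | 3 | 3 | 6 | 6 |
| value | 0.3553 | 0.2427 | 0.0098 | −0.5 | −0.7105 | −0.7476 |
| product exceeds | 0.038 | 0.018 | 0.022 | 0.016 | 0.005 | 0.007 |

| $N=10$ | $h$ | $c_+$ | $a$ | $-h$ | $2a-1$ | $c_-$ | $-1$ |
|---|---|---|---|---|---|---|---|
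| $n_\alpha$ | 8 | 8 | 8 | 8 | 4 | 8 | 1 |
| value | 0.4227 | 0.4021 | 0.1787 | −0.4227 | −0.6427 | −0.7594 | −1 |
| product exceeds | 0.007 | 0.006 | 0.029 | 0.017 | 0.008 | 0.011 | 0.11 |

In particular, distinct targets differ by more than $0.02$.

**Lemma 2.1.** *The configuration $P$ is a critical point of $E$ on $(\mathbb S^2)^N$, and $\sum_ip_ip_i^T\succeq2.9\,I$.*

*Proof.* The first claim is a case of symmetric criticality [9]. The gradient at $P$ is invariant under the symmetry group of $P$. An invariant tangent vector vanishes at the caps or poles, since these lie on rotation axes. At any other point it lies in the vertical mirror plane through that point, and the group permutes those points transitively. Hence the invariant vectors are the multiples of the velocity of the family. The gradient is orthogonal to this velocity because $F'=0$, so it vanishes.

The matrix $\sum_ip_ip_i^T$ is $\operatorname{diag}(3r^2+\frac32,\,3r^2+\frac32,\,6-6r^2)$ or $\operatorname{diag}(4-4a,\,4-4a,\,2+8a)$. This gives the second claim. ∎

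## 3. Positive kernels and the archived certificates

Put $C=\binom N2$ and

$$D_b=\{(u,v,t)\in[-1,b]^3:\ 1+2uvt-u^2-v^2-t^2\ge0\}.$$

The polynomial here is a Gram determinant, so every triple of a $b$-separated configuration has its inner products in $D_b$. For a symmetric function $K(u,v,t)$, let $\langle K\rangle_X$ be its average over the triples of distinct points of $X$. For a function $f$ of one variable, put $\bar f=(f(u)+f(v)+f(t))/3$. Then

$$\langle\bar f\rangle_X=\frac1C\sum_{i<j}f(t_{ij}). \tag{1}$$

**3.1. Positive kernels.** Let $L_k$ be the Legendre polynomials, with $L_k(1)=1$. The addition theorem for spherical harmonics gives $\sum_{i,j}L_k(t_{ij})\ge0$. Hence, if $g=\sum g_kL_k$ with $g_k\ge0$ for $k\ge1$, then

$$\sum_{i<j}g(t_{ij})\ge B(g):=Cg_0-\frac N2\sum_{k\ge1}g_k. \tag{2}$$

Define $Q_0=1$, $Q_1=t-uv$ and $Q_{k+2}=2(t-uv)Q_{k+1}-(1-u^2)(1-v^2)Q_k$. Take a finite sum of terms $f(u)f(v)Q_k$ with real polynomials $f$, and let $A$ be its average over the permutations of $u,v,t$. A *positive kernel* is a polynomial

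$$K=(N-2)A+A(u,u,1)+A(v,v,1)+A(t,t,1)+\frac{A(1,1,1)}{N-1}+\sum_{k\ge1}\beta_k\Big(\bar L_k+\frac1{N-1}\Big)$$

with $A$ of this form and all $\beta_k\ge0$.

**Lemma 3.1.** *Every positive kernel satisfies $\langle K\rangle_X\ge0$.*

*Proof.* Sorting ordered triples by which indices coincide gives

$$N(N-1)\langle K\rangle_X=\sum_{i,j,l}A(t_{ij},t_{il},t_{jl})+\sum_k\beta_k\sum_{i,j}L_k(t_{ij}).$$

The second sum is nonnegative. For the first, fix $i$ and let $z_j$ be the projection of $x_j$ to $x_i^\perp\cong\mathbb C$. The number $z_j\bar z_l$ has real part $t_{jl}-t_{ij}t_{il}$ and squared modulus $(1-t_{ij}^2)(1-t_{il}^2)$. By the recurrence, $Q_k(t_{ij},t_{il},t_{jl})=\operatorname{Re}(z_j^k\bar z_l^{\,k})$. So a term $f(u)f(v)Q_k$, summed over $j$ and $l$, gives $|\sum_jf(t_{ij})z_j^k|^2\ge0$. Averaging over permutations does not change the full sum. ∎

**3.2. The computational input.** Let $H$ and $\widehat H$ be the Hermite interpolants of $\phi$ with a double node at each target other than $-1$, and with a node at $-1$ of multiplicity $N-9$ and $N-5$ respectively. Put

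$$b_9=0.567,\qquad b_{10}=0.46,\qquad e_9=25.76,\qquad e_{10}=32.71695.$$

We assume the following three statements. They concern explicit rational polynomials, archived with their checkers in [14] and verified there in exact and interval arithmetic. See [13, Lemma 3.1, Section 5 and Proposition 6.2].

**(C1)** We have $E^*<e_N$. For each of

$$(N,b,c)=(9,\,0.567,\,0.993),\quad(10,\,0.632,\,0.996),\quad(10,\,0.6273,\,0.632)$$

there is a polynomial $g$ as in (2) with $g\le\phi$ on $[-1,c]$ and $B(g)+\phi-g\ge e_N$ on $[b,c]$.

**(C2)** For $N=10$ there is a positive kernel $K$ such that $\sigma=\bar\phi-32.71693/45-K$ is nonnegative on $D_{0.6273}$. On the part of this set where $t\ge0.46$, we have $\sigma\ge1/150000$.

**(C3)** For each $N$ there are a number $U>E^*$, a positive kernel $K$, and polynomials $m(t)$, $W(u,v,t)$, $R(u,v,t)$ with

$$\bar m-U/C=K+W+R.$$

Here $m\le(H+\widehat H)/2$ on $[-1,1]$, and on $D_{b_N}$ we have $W\ge0$ and $C|R|<10^{-50}$.

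## 4. Domain reduction and the growth inequality

**Lemma 4.1.** *Given (C1) and (C2), every competitive configuration is $b_N$-separated.*

*Proof.* Each pair contributes at least $1/2$ to the energy, so $\phi(t_{ij})<e_N-(C-1)/2$. Thus $t_{ij}<0.993$ for $N=9$, and $t_{ij}<0.996$ for $N=10$.

Take $(N,b,c)$ from (C1). If $X$ is $c$-separated and some $t_{ij}\ge b$, then (2) gives

$$E(X)\ge B(g)+(\phi-g)(t_{ij})\ge e_N>E^*.$$

This settles $N=9$. For $N=10$, two applications show that $X$ is $0.6273$-separated. A pair with $t_{ij}\ge0.46$ would lie in 8 of the 120 triples. Then (1), Lemma 3.1 and (C2) would give

$$\frac{E(X)-32.71693}{45}\ge\langle\sigma\rangle_X\ge\frac8{120}\cdot\frac1{150000},$$

that is, $E(X)\ge e_{10}>E^*$. ∎

**Lemma 4.2.** *On $[-1,1)$ we have $\widehat H\le\phi$ and $\phi(t)-H(t)\ge2\gamma\operatorname{dist}(t,\mathcal A)^2$.*

*Proof.* For interpolation at $n$ nodes $\nu$, counted with multiplicity, the error is $\frac{\phi^{(n)}(\xi)}{n!}\prod_\nu(t-\nu)$ for some $\xi\in[-1,1)$. For both interpolants the product is nonnegative. Also

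$$\frac{\phi^{(n)}(\xi)}{n!}\ge\frac{\phi^{(n)}(-1)}{n!}=\binom{2n}n2^{-3n-1}>0.$$

Hence $\widehat H\le\phi$. For $H$ we have $n=12$ or $13$, and the last constant exceeds $8\cdot10^{-6}$. Since $t+1\ge(t+1)^2/2$, we get $\phi-H\ge4\cdot10^{-6}\,w^2$ in both cases.

There are at most seven targets, and $|w'(\alpha)|>1/200$ by Table 2. So, for $t\notin\mathcal A$,

$$\frac1{|w(t)|}=\Big|\sum_{\alpha\in\mathcal A}\frac1{w'(\alpha)(t-\alpha)}\Big|\le\frac{1400}{\operatorname{dist}(t,\mathcal A)}.$$

Finally, $4\cdot10^{-6}/1400^2>2\gamma$. ∎

**Corollary 4.3.** *Given (C3), every $b_N$-separated configuration satisfies (G).*

*Proof.* Average the identity in (C3) over all triples. By (1) and Lemma 3.1,

$$\sum_{i<j}m(t_{ij})\ge U-10^{-50}>E^*-\varepsilon.$$

By Lemma 4.2, $\phi-m\ge(\phi-H)/2\ge\gamma\operatorname{dist}(\cdot,\mathcal A)^2$. Sum this over all pairs and add the two inequalities. ∎

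## 5. Recovery of the configuration

Let $X$ and $\delta$ be as in Theorem 1.1. The *label* of a pair is the target nearest to its inner product, and it has the same sign. All inner products are less than $1/2$, so distinct points are more than $1$ apart.

**5.1. A negative triangle.**

**Lemma 5.1.** *Some three points of $X$ have pairwise negative labels.*

*Proof.* No four points have pairwise positive labels. Their Gram matrix would be $\frac34I+\frac14J+Z$, where $J$ is the all-ones matrix, $Z$ has zero diagonal, and $|Z_{ij}|<\frac14$. Since $\|Z\|<\frac34$, this matrix would be positive definite, although its rank is at most three.

The lemma now follows from $R(3,4)\le9$ [6], whose proof we recall. Take nine points and suppose that they contain no negative triangle. Four negative neighbors of one point would be pairwise positive. Six positive neighbors would contain a triangle of one sign, necessarily positive, and this again gives four pairwise positive points. So every point has exactly three negative neighbors. This is impossible because $9\cdot3$ is odd. ∎

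**5.2. A base triple.** Put $\mu=1/2$ for $N=9$ and $\mu=h$ for $N=10$. Call $(x_0,x_1,x_2)$ a *base triple* if the pairs $01$, $02$, $12$ have labels $-\mu$, $-\mu$, $2\mu^2-1$.

In the prism the three caps form a base triple. In the antiprism, so does the north pole with two opposite vertices of the lower square. Number $P$ so that this triple is $(p_0,p_1,p_2)$. In both cases it spans a mirror plane $\Pi$ of $P$.

**Lemma 5.2.** *The configuration $X$ contains a base triple.*

*Proof.* Let $x,y,z$ be a negative triangle. Since $\|x+y+z\|^2\ge0$, its labels have sum at least $-\frac32-3\delta$. For $N=9$ they must all be $-\frac12$. For $N=10$ they are $(-h,-h,2a-1)$ in some order, as required, or else $(-h,-h,-h)$. We exclude the latter case.

Each point has at most one partner with label $-1$, since two such partners would be less than $1$ apart. So one of the other seven points has no label $-1$ with $x,y,z$. Let $\mathbf t$ be the vector of its inner products with $x,y,z$, and let $\tau$ be the vector of labels.

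The Gram matrix $G$ of $x,y,z$ is within $2\delta$ in norm of $G_0=(1+h)I-hJ$. The least eigenvalue of $G_0$ is $1-2h>0.15$, so both inverses have norm less than $7$. The fourth point is a unit vector, so $\mathbf t^TG^{-1}\mathbf t=1$. It follows that

$$|\tau^TG_0^{-1}\tau-1|\le3\cdot49\cdot2\delta+7\cdot6\delta<10^{-5}.$$

Now $(1+h)G_0^{-1}=I+\kappa J$, where $\kappa=h/(1-2h)\in(2.72,2.75)$. Therefore

$$q(\tau):=\sum\tau_i^2+\kappa\Big(\sum\tau_i\Big)^2\in(1.42,\,1.43).$$

No choice of labels satisfies this.

- *Three positive labels.* We have $q(a,a,a)<0.9$. Otherwise $\sum\tau_i\ge2a+c_+>0.75$, and $q>1.5$.
- *Two positive labels.* Up to order, $\tau$ lies in the box $[a,h]^2\times[c_-,-h]$. The convex function $q$ takes its maximum at a corner. The corner values are approximately $0.25$, $0.48$, $1.02$ when the last entry is $-h$, and $1.08$, $0.86$, $0.95$ when it is $c_-$. So $q<1.1$.
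- *At most one positive label.* At $(h,-h,-h)$ and $(c_+,-h,-h)$ we have $q<1.1$. In every other case, up to order, $\sum\tau_i<-0.64$. Then $q>2h^2+0.64^2\kappa>1.45$. ∎

**5.3. The remaining points.** Relabel $X$ so that $(x_0,x_1,x_2)$ is a base triple.

**Lemma 5.3.** *If another point of $X$ has labels $\tau_0,\tau_1,\tau_2$ with $x_0,x_1,x_2$, then some point $p$ of $P$ has $p\cdot p_i=\tau_i$ for $i=0,1,2$.*

*Proof.* Expanding the square gives $\|2\mu x_0+x_1+x_2\|^2\le(8\mu+2)\delta\le6\delta$. Taking the inner product with the given point yields

$$|2\mu\tau_0+\tau_1+\tau_2|\le\sqrt{6\delta}+3\delta<0.001. \tag{3}$$

Let $N=9$, so that $2\mu=1$. Three positive targets have sum above $0.02$. A triple with at least two negative targets has sum below $-0.6$. So exactly two labels are positive, and their sum exceeds $0.499$. This sum is either $r/2+r/2=r$ or $r/2+(1-3r^2/2)\approx0.598$, and only the first matches a negative target. The labels are therefore a permutation of $(r/2,r/2,-r)$. Each permutation occurs at a vertex of the prism.

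Let $N=10$. By (3), $\tau_1+\tau_2>-0.36$, so one of $\tau_1,\tau_2$ is positive. Table 3 lists the possible values of $\tau_1+\tau_2$ in its first three rows, and those of $-2h\tau_0$ in its last row.

*Table 3. The two sides of the relation $\tau_1+\tau_2\approx-2h\tau_0$.*

| $\alpha$ | $h$ | $c_+$ | $a$ | $-h$ | $2a-1$ | $c_-$ | $-1$ |
|---|---|---|---|---|---|---|---|
| $h+\alpha$ | **0.845** | 0.825 | 0.601 | 0 | −0.220 | −0.337 | −0.577 |
| $c_++\alpha$ | 0.825 | 0.804 | 0.581 | −0.021 | −0.241 | **−0.357** | −0.598 |
| $a+\alpha$ | 0.601 | 0.581 | **0.357** | −0.244 | −0.464 | −0.581 | −0.821 |
| $-2h\alpha$ | **−0.357** | −0.340 | −0.151 | **0.357** | 0.543 | 0.642 | **0.845** |

Only the bold entries match. The nearest miss is $h+c_-+2hc_+$, which exceeds $0.002$ even after allowing for the errors in Table 2. So $(\tau_0,\tau_1,\tau_2)$ is $(h,c_\pm,c_\mp)$, $(-h,a,a)$ or $(-1,h,h)$. These occur at the upper square, at the other two lower vertices, and at the south pole, respectively. ∎

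*Proof of Theorem 1.1.* Apply an orthogonal map so that $x_0=p_0$ and $x_1$ lies in $\Pi$, on the same side of $\mathbb Rp_0$ as $p_1$. Since $|t_{01}+\mu|\le\delta$ and $\mu\le\frac12$, we have $\|x_1-p_1\|\le2\delta$.

Let $x$ be any point of $X$. Choose $p$ by Lemma 5.3, or take $p=p_i$ if $x=x_i$ with $i\le2$. The projection $v$ of $x-p$ to $\Pi$ satisfies $|v\cdot p_0|\le\delta$ and $|v\cdot p_1|\le3\delta$. The Gram matrix of $p_0,p_1$ has least eigenvalue $1-\mu\ge\frac12$, so $\|v\|^2\le20\delta^2$.

Let $\xi$ and $\eta$ be the components of $x$ and $p$ normal to $\Pi$. Since $\Pi$ is a mirror plane of $P$, we may choose $p$ with $\xi\eta\ge0$. Both vectors have length one, so

$$(\xi-\eta)^2\le|\xi^2-\eta^2|\le2\|v\|\le10\delta.$$

Thus $\|x-p\|^2\le20\delta^2+10\delta\le16\delta$. Points of $X$ are more than $1$ apart, so the map $x\mapsto p$ is injective, and hence bijective. ∎

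## 6. From approximate growth to exact minimality

**6.1. A lemma in one variable.** In this lemma $\gamma$ and $\varepsilon$ may be any positive numbers.

**Lemma 6.1.** *Let $f\in C^3[0,s_1]$ satisfy $f(0)=f'(0)=0$, and suppose that $|f'''(s)|\le6\Lambda$ and $f(s)\ge\gamma s^2-\varepsilon$ on $[0,s_1]$. If*

$$2\varepsilon\le\gamma s_1^2\qquad\text{and}\qquad8\Lambda^2\varepsilon<\gamma^3,$$

*then $f>0$ on $(0,s_1]$.*

*Proof.* By Taylor's formula,

$$\psi(s):=\frac{f(s)}{s^2}=\int_0^1(1-\theta)f''(\theta s)\,d\theta,$$

so $|\psi'|\le6\Lambda\int_0^1\theta(1-\theta)\,d\theta=\Lambda$. Put $s_0=\sqrt{2\varepsilon/\gamma}\le s_1$. For $s\ge s_0$ we have $\psi(s)\ge\gamma/2$. For $0<s\le s_0$ it follows that $\psi(s)\ge\gamma/2-\Lambda s_0>0$. ∎

**6.2. The geodesic through a competitor.**

*Proof of Theorem 1.2.* Let $X$ be $b$-separated and competitive. By (G), every $t_{ij}$ is within $\sqrt{\varepsilon/\gamma}<10^{-8}$ of $\mathcal A$.

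Give $(\mathbb S^2)^N$ the product Riemannian metric. Replace $X$ by a congruent configuration at least distance $d$ from $P$, which exists by compactness. Theorem 1.1 gives

$$d\le\sqrt{10}\cdot\frac\pi2\cdot4\cdot10^{-4}<s_1:=0.002.$$

Suppose that $d>0$. Let $X(s)$, for $0\le s\le s_1$, be the unit-speed geodesic with $X(0)=P$ and $X(d)=X$. Each $x_i(s)$ moves on a great circle with initial velocity $v_i\perp p_i$, and $\sum\|v_i\|^2=1$. Put $f(s)=E(X(s))-E^*$. Then $f(d)\le0$, and $f(0)=f'(0)=0$ by Lemma 2.1.

*The third derivative.* Put $\ell_{ij}=\|v_i\|+\|v_j\|$. Since $\|x_i^{(n)}(s)\|=\|v_i\|^n$, the Leibniz rule gives $|t_{ij}^{(n)}(s)|\le\ell_{ij}^n$. Also

$$\ell_{ij}^2\le2,\qquad\sum_{i<j}\ell_{ij}^2\le2(N-1)\le18.$$

In particular, $|t_{ij}(s)-t_{ij}(0)|<0.003$. So $X(s)$ is $0.43$-separated, and $t_{ij}(0)$ is the target nearest to $t_{ij}(s)$. For $t\le\frac12$, the positive numbers $\phi',\phi'',\phi'''$ are at most $1,3,15$. By the chain rule,

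$$|f'''|\le(15+3\cdot3+1)\sum_{i<j}\ell_{ij}^3\le25\cdot18\sqrt2<6\cdot110.$$

*The lower bound.* By the choice of $X$, no point of the orbit $O(3)P$ is nearer to $X$ than $P$ is. The geodesic is therefore orthogonal to this orbit at $P$. This means that $\sum_iv_i\cdot\Omega p_i=0$ for every skew matrix $\Omega$, so $S=\sum_iv_ip_i^T$ is symmetric. By Lemma 2.1,

$$\sum_{i<j}t_{ij}'(0)^2=\frac12\sum_{i,j}(v_i\cdot p_j+p_i\cdot v_j)^2=\sum_{i,j}(v_i\cdot p_j)^2+\operatorname{tr}(S^2)\ge2.9.$$

Since $\sum_{i<j}\ell_{ij}^4\le36$, Taylor's formula and the triangle inequality give

$$\Big(\sum_{i<j}\big(t_{ij}(s)-t_{ij}(0)\big)^2\Big)^{1/2}\ge1.7s-3s^2\ge s.$$

Applying (G) to $X(s)$, we obtain $f(s)\ge\gamma s^2-\varepsilon$ on $[0,s_1]$.

*Conclusion.* Lemma 6.1 applies with $\Lambda=110$, because $2\varepsilon\le\gamma s_1^2$ and

$$8\cdot110^2\cdot10^{-41}<10^{-36}=\gamma^3.$$

It gives $f(d)>0$, a contradiction. Hence $d=0$. ∎

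**6.3. Proof of the main theorem.**

*Proof of Theorem 1.3, given (C1)–(C3).* Suppose that $E(X)\le E^*$. By Lemma 4.1, $X$ is $b_N$-separated. By Corollary 4.3, the hypothesis of Theorem 1.2 holds with $b=b_N$. So $X$ is congruent to $P$. Every configuration congruent to $P$ has energy $E^*$, and both assertions follow. ∎

## 7. Concluding remarks

**What is general.** Lemma 6.1 does not depend on the problem. Suppose a certificate proves quadratic growth about a critical point, with constant $\gamma$ and error $\varepsilon$, on a ball of radius at least $\sqrt{2\varepsilon/\gamma}$. No separate second-order check is then needed if $\varepsilon<\gamma^3/(8\Lambda^2)$, where $6\Lambda$ bounds the third derivatives along geodesics from the center. Here an error of $10^{-41}$ suffices, and the archived certificates achieve $10^{-50}$.

**What remains.** Theorem 1.1 with $\delta=0$ shows that each candidate is determined, among configurations of its size, by its set of inner products. The only machine computations left in the proof are (C1)–(C3). We do not know how to replace them by an argument that can be checked by hand.

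## References

1. C. Bachoc and F. Vallentin, *New upper bounds for kissing numbers from semidefinite programming*, J. Amer. Math. Soc. **21** (2008), 909–924.
2. I. Balla, F. Dräxler, P. Keevash and B. Sudakov, *Equiangular lines and spherical codes in Euclidean space*, arXiv:1606.06620.
3. H. Cohn and A. Kumar, *Universally optimal distribution of points on spheres*, J. Amer. Math. Soc. **20** (2007), 99–148.
4. H. Cohn and J. Woo, *Three-point bounds for energy minimization*, J. Amer. Math. Soc. **25** (2012), 929–958.
5. Graham, *The Thomson problem for N = 10*, Zenodo, 2026, as cited in [8].
6. R. E. Greenwood and A. M. Gleason, *Combinatorial relations and chromatic graphs*, Canad. J. Math. **7** (1955), 1–7.
7. P. Keevash and B. Sudakov, *Bounds for spherical codes*, arXiv:1602.07645.
8. L. Kryvonos, L. Liehr and M. A. Taylor, *Energy minimization for eight points on the sphere*, arXiv:2609.22077.
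9. R. S. Palais, *The principle of symmetric criticality*, Comm. Math. Phys. **69** (1979), 19–30.
10. R. E. Schwartz, *The five-electron case of Thomson's problem*, Exp. Math. **22** (2013), 157–186.
11. L. Shen, *On the seven-particle clusters of Lennard-Jones and Thomson*, arXiv:2611.09925.
12. Tran, *Thomson problem, N = 7: Lean proof package*, 2026, https://github.com/huwngtran/thomson-n7-lean.
13. K. Xie, *Exact certification of irrational global minimizers from inexact sum-of-squares certificates*, Research Square preprint, 2026, doi:10.21203/rs.3.rs-11723965/v1.
14. K. Xie, verification code and certificates for the nine- and ten-electron Thomson problems, Zenodo, 2026, doi:10.5281/zenodo.23852043 and doi:10.5281/zenodo.23845065.
15. K. Xie, J. Wu and X. Xie, *The Thomson problem for eleven points*, arXiv:2612.10505.
16. V. A. Yudin, *Minimum potential energy of a point system of charges*, Discrete Math. Appl. **3** (1993), 75–81.
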